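# On the Optimal Exponent of CART under the Sufficient Impurity Decrease Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression trees are usually grown greedily by CART. Under the sufficient impurity decrease (SID) condition with coefficient $\lambda$, Mazumder and Wang bounded the prediction error of CART by $\widetilde O(n^{-\phi(\lambda)})$, where $\phi(\lambda)=\frac{-\log_2(1-\lambda)}{1-\log_2(1-\lambda)}$. We study CART with the minimum impurity decrease stopping rule and obtain the exponent $\psi(\lambda)=2/(2+\lfloor 3/(4\lambda)\rfloor)$, which exceeds $\phi(\lambda)$ for every $\lambda\in(0,1)$ other than $3/4$. First, for $\lambda>1/2$ we prove this with no additional assumption. The proof rests on a rigidity theorem: SID with $\lambda>1/2$ forces the signal to be a monotone function of one feature, and SID with $\lambda>3/4$ forces it to be a single step. Second, for $\lambda\le1/2$ we obtain the same exponent under a regularity condition that covers Lipschitz additive, analytic and single-index signals. The exponent $\psi(\lambda)$ is minimax optimal in both settings whenever $3/(4\lambda)$ is not an integer.

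## 1 Introduction

CART [2] is the standard algorithm for fitting a decision tree, and it is the base learner of most tree ensembles. Its splits are greedy and depend on the responses, so fast convergence requires some compatibility between the signal and the splitting rule.

We consider the regression model
$$y_i=f^*(x_i)+\epsilon_i,\qquad i\in[n],$$
where the $x_i$ are drawn independently from a distribution $\mu$ on $[0,1]^p$. An estimator $\hat f$ is judged by $\|\hat f-f^*\|^2_{L^2(\mu)}$.

The SID condition [3] asks that, on every rectangle, some axis-aligned split removes a fraction $\lambda$ of the variance of $f^*$. A tree of depth $d$ then has squared bias about $(1-\lambda)^d$ and variance about $2^d/n$. Balancing the two gives the exponent $\phi(\lambda)$ of Mazumder and Wang [9]. Their example for tightness is a univariate linear function, which has $\lambda=3/4$.

This calculation uses SID only on the cells of the tree, although SID holds on all rectangles. Two questions follow.

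- What do the remaining rectangles reveal about $f^*$?
- Is $\phi(\lambda)$ the right exponent when $\lambda\ne3/4$?

Section 2 states an improved error bound and a matching lower bound. Section 3 gives the structural results behind the improvement.

### 1.1 Related literature

For additive models, consistency of CART and random forests was proved in [10], and logarithmic rates in [8]. Chi et al. [3] introduced SID and obtained polynomial rates. They also observed that a single step satisfies SID with $\lambda=1$, and that SID is related to sparsity. Mazumder and Wang [9] improved the exponent to $\phi(\lambda)$. To our knowledge, this is still the best exponent under SID alone. Blum et al. [1] extended the consistency theory to randomized splitting rules.

Faster rates are known when further structure is assumed. For binary features, Tan et al. [11] note that SID need not give sharp bounds, and they analyze the minimum impurity decrease rule. The closest recent work is by Xu, Cai and Tan [14]. For the same stopping rule they prove minimax pointwise rates, up to logarithms, under SID and Hölder smoothness, with further structural conditions in the multivariate case. Their exponents are determined by the assumed smoothness and sparsity. Our treatment of the sampling error follows [9, 14], and we claim no novelty for it.

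### 1.2 Contributions

The main contribution is the optimal exponent for $\lambda>1/2$ under the assumptions of [9]. These allow a merely measurable signal and dependent features. The exponent is $2/3$ on $(1/2,3/4)$ and $1$ on $(3/4,1]$, whereas $\phi(\lambda)$ ranges over $(1/2,2/3)$ and $(2/3,1]$. It follows from a rigidity theorem whose two thresholds are exact.

The second contribution is the exponent $\psi(\lambda)$ for all $\lambda$ under a regularity condition, together with a minimax lower bound. For $\lambda\le1/2$ without that condition, we do not improve the exponent $\phi(\lambda)$. There we only reduce the logarithmic factors and remove the need to know $\lambda$.

### 1.3 Basics of CART

A split $(j,b)$ divides a rectangle $A$ into $A_L=A\cap\{x^{(j)}\le b\}$ and $A_R=A\setminus A_L$. Let $\hat\mu$ be the empirical distribution of the $x_i$. Let $\bar y_A$ be the mean response in $A$, with $\bar y_A=0$ if $A$ contains no sample. The empirical impurity decrease is
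$$\widehat\Delta(A,j,b)=\sum_{B\in\{A_L,A_R\}}\hat\mu(B)(\bar y_B-\bar y_A)^2 .$$
It equals the reduction in mean squared training error.

Fix a maximum depth $d$ and a threshold $\gamma$, and start from $[0,1]^p$. A node of depth less than $d$ is split at a maximizer of $\widehat\Delta$ if the maximum exceeds $\gamma$. Ties are broken arbitrarily. All other nodes are leaves, and $\hat f=\bar y_A$ on each leaf $A$. The splitting rule is that of [9]. The threshold, which is not used in [9], is the standard minimum impurity decrease rule.

### 1.4 Notations

Let $X\sim\mu$. For a rectangle $A$, let $\nu_A$ and $\sigma^2(A)$ be the conditional mean and variance of $f^*(X)$ given $X\in A$. Put
$$V(A)=\mu(A)\sigma^2(A),\qquad \Delta(A,j,b)=V(A)-V(A_L)-V(A_R),$$
with $V=0$ on null rectangles. Write $\Gamma_j(A)=\sup_b\Delta(A,j,b)$ and $\Gamma(A)=\max_j\Gamma_j(A)$.

The *stump* $\xi$ of a split is the indicator of $A_R$, standardized to have conditional mean $0$ and variance $1$ on $A$. The variance decomposition gives
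$$\Delta=\sum_{B\in\{A_L,A_R\}}\mu(B)(\nu_B-\nu_A)^2=\frac{\mu(A_L)\mu(A_R)}{\mu(A)}(\nu_{A_R}-\nu_{A_L})^2=\mu(A)\,\mathrm{Cov}(f^*,\xi\mid A)^2. \tag{1}$$
The symbol $\lesssim$ hides a universal constant, and $\widetilde O$ hides powers of $\log(np)$.

## 2 Improved error bound under the SID condition

The first two assumptions are those of [9].

**Assumption 2.1.** (i) The distribution $\mu$ has a density with $0<\underline\theta\le p_X\le\bar\theta<\infty$. (ii) The $\epsilon_i$ are i.i.d., centered, independent of the $x_i$, and satisfy $|\epsilon_i|\le m$. (iii) $|f^*|\le M$.

We write $\theta=\bar\theta/\underline\theta$ and $U=M+m$.

**Assumption 2.2 (SID).** For some $\lambda\in(0,1]$, every rectangle $A\subseteq[0,1]^p$ satisfies $\Gamma(A)\ge\lambda V(A)$.

The third assumption is used only in part (b) of the theorem.

**Assumption 2.3 (Regular model).** There is a set $S\subseteq[p]$ with the following properties.

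1. The signal $f^*$ is Lipschitz and depends only on the features in $S$.
2. On some set of positive measure, $\partial_jf^*\neq0$ for all $j\in S$.
3. $X_S$ is independent of $X_{S^c}$, and its density is either Lipschitz or a product of univariate densities.

No bound on $|S|$ is assumed. Define
$$\psi(\lambda)=\frac{2}{2+\lfloor 3/(4\lambda)\rfloor},\qquad \phi(\lambda)=\frac{-\log_2(1-\lambda)}{1-\log_2(1-\lambda)} .$$

**Theorem 2.4.** *There is a universal constant $C_0$ with the following property. Suppose Assumptions 2.1 and 2.2 hold. Let $2\le d\le\infty$, $\delta\in(0,1)$, and*
$$\gamma\ge C_0U^2\,\frac{(d\wedge p)\log(2np)+\log(1/\delta)}{n}. \tag{2}$$
*Then, with probability at least $1-\delta$,*
$$\|\hat f-f^*\|_{L^2(\mu)}^2\le C\,U^2(\gamma/U^2)^{\alpha}+M^2(1-\lambda/3)^d \tag{3}$$
*in each of the following cases.*

*(a) $\lambda>1/2$ and $\alpha=\psi(\lambda)$. That is, $\alpha=2/3$ for $\lambda\le3/4$ and $\alpha=1$ for $\lambda>3/4$. The constant $C$ depends only on $\theta$.*

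*(b) Assumption 2.3 holds, $\lambda$ is arbitrary, and $\alpha=\psi(\lambda)$. The constant $C$ depends only on $\lambda,\underline\theta,\bar\theta,U$ and the Lipschitz constants.*

*(c) $\lambda\le1/2$ and $\alpha=\phi(\lambda)$. The constant $C$ depends only on $\lambda$.*

With equality in (2) and $d=\lceil3\lambda^{-1}\log n\rceil$, the bound is of order
$$\Big(\frac{\log n\,\log(np)+\log(1/\delta)}{n}\Big)^{\alpha}. \tag{4}$$
Knowledge of $\lambda$ is not needed. The choice $d=\lceil\log^2n\rceil$ works once $n\ge e^{3/\lambda}$, at the cost of one more logarithm inside the parentheses. For fixed $p$, the choice $d=\infty$ gives $(\log(n/\delta)/n)^\alpha$.

The next result addresses tightness.

**Proposition 2.5.** *Let $0\le s\le p$ be an integer with $4s\lambda<3$. Let $\mu$ be uniform, and let the noise have density $m^{-1}\cos^2(\pi u/(2m))$ on $[-m,m]$. There is $c=c(s,\lambda,M,m)>0$ such that every estimator $\tilde f$ satisfies*
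$$\sup_{f^*}\mathbb E\|\tilde f-f^*\|^2_{L^2(\mu)}\ge c\,n^{-2/(2+s)},$$
*where the supremum is over signals satisfying Assumptions 2.1–2.3.*

If $3/(4\lambda)$ is not an integer and $p\ge\lfloor3/(4\lambda)\rfloor$, we may take $s=\lfloor3/(4\lambda)\rfloor$. No estimator then improves the exponent in (a) or (b).

## 3 Structure of functions satisfying the SID condition

A large SID coefficient leaves very few possible signals.

**Theorem 3.1 (Rigidity).** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) If $\lambda>1/2$, then $f^*(x)=g(x^{(j)})$ almost everywhere, for one feature $j$ and a monotone function $g$.*

*(ii) If $\lambda>3/4$, then $f^*(x)=c_0+c_1\mathbf 1\{x^{(j)}>b\}$ almost everywhere, for some $j,b,c_0,c_1$.*

**Example 3.1 (Both thresholds are exact).** Let $\mu$ be uniform. On any rectangle, the variance of $\mathbf 1\{x^{(1)}>\frac12\}+\mathbf 1\{x^{(2)}>\frac12\}$ is a sum of two terms, and one split removes the larger. So this bivariate signal satisfies SID with $\lambda=1/2$.

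For $x^{(1)}+\dots+x^{(s)}$ and a rectangle with side lengths $\ell_j$,
$$V(A)=\frac{\mu(A)}{12}\sum_{j\le s}\ell_j^2,\qquad \Gamma(A)=\frac{\mu(A)}{16}\max_{j\le s}\ell_j^2 . \tag{5}$$
Its SID coefficient is therefore $3/(4s)$. In particular, $x^{(1)}$ satisfies SID with $\lambda=3/4$.

For any $\lambda$, formula (5) limits the number of features that can act at one point.

**Proposition 3.2.** *Suppose Assumptions 2.1 and 2.2 hold. At almost every point where $f^*$ is differentiable, at most $3/(4\lambda)$ of its partial derivatives are nonzero. In particular, Assumption 2.3 implies $|S|\le\lfloor3/(4\lambda)\rfloor$.*

**Example 3.2 (Regular signals).** Let $S$ be the set of features on which $f^*$ depends. Conditions 1 and 2 of Assumption 2.3 hold in the following cases.

- The signal is additive with Lipschitz components. Take the product of the sets where the nonconstant components have nonzero derivative. This covers the strongly increasing, strongly convex and polynomial components considered in [9].
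- The signal is real analytic near $[0,1]^p$. Each relevant partial derivative then vanishes only on a null set.
- The signal is a nonconstant function $g(\beta^\top x)$ with $g$ Lipschitz. Take the set where $g'(\beta^\top x)\neq0$.

## 4 Proof sketch of Theorem 2.4

Under (2), every split made by CART removes at least a fraction $\lambda/3$ of the variance of its node. Every leaf stopped by the threshold has $V\lesssim\gamma/\lambda$. The error is therefore about $\gamma$ times the number of leaves, and it remains to count the leaves. The count is $O(\gamma^{-1/3})$ for a monotone function of one feature, at most $2$ for a step, and $O(\gamma^{-s/(s+2)})$ for a regular model with $s$ features. Section 3 shows that these are the cases that arise in (a) and (b).

Most of the work is in Theorem 3.1. When $\lambda>1/2$, two good splits of the same rectangle must be positively correlated. If $f^*$ depended on two features, or changed direction, a continuous deformation of the rectangle would reach a tie between two splits that violates this.

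For the threshold $3/4$, we construct nested intervals along which $|g-y|$ satisfies a reverse Hölder inequality, for a fixed level $y$. This limits how flat $g$ can be near that level. A tie between two best splits would make $g$ too flat between them, so there are no ties. The reverse Hölder constant then drops below $4/3$, its value for a linear function. This rules out differentiability wherever $g$ lies strictly between its extreme values. A monotone function is differentiable almost everywhere, so $g$ is a step.

## 5 Conclusion and discussions

Under SID alone, the optimal exponent is $2/3$ for $1/2<\lambda<3/4$ and $1$ for $\lambda>3/4$. CART attains it without knowing $\lambda$. For regular models, CART attains the exponent $\psi(\lambda)$ for every $\lambda$.

The case of general signals with $\lambda\le1/2$ remains open. Apart from the values $\lambda=3/(4s)$, our results place its minimax exponent between $\phi(\lambda)$ and $\psi(\lambda)$. We have not tried to optimize the logarithmic factors.

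## Appendix A. Proof of Theorem 2.4

### A.1 Notations

Rescale the responses so that $U=1$. The error is at most $4$, so we may assume $\gamma\le1$. Put $\varepsilon=\sqrt\gamma/4$ and $d'=d\wedge p$. Let $\mathcal A'$ be the set of rectangles with at most $d'$ sides different from $[0,1]$. It contains every node of the tree.

Let $N$ be the number of internal nodes. For an internal node $A$, let $\Delta_A$ be the population impurity decrease of the split chosen by CART.

### A.2 Technical lemmas

The first lemma is a version of the concentration bounds in [9, 14]. It is proved in Section A.4.

**Lemma A.1.** *If $C_0$ is large enough, then with probability at least $1-\delta$,*
$$\sqrt{\mu(A)}\,|\bar y_A-\nu_A|\le\varepsilon,\qquad \Big|\sqrt{\widehat\Delta(A,j,b)}-\sqrt{\Delta(A,j,b)}\Big|\le\varepsilon$$
*for all $A\in\mathcal A'$ and all splits with $A_L,A_R\in\mathcal A'$.*

We work on this event from now on.

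**Lemma A.2.** *Every internal node $A$ satisfies*
$$\Delta_A\ge9\varepsilon^2,\qquad\sqrt{\Delta_A}\ge\sqrt{\Gamma(A)}-2\varepsilon,\qquad\Delta_A\ge\lambda V(A)/3. \tag{6}$$
*Moreover, $\|\hat f-f^*\|^2_{L^2(\mu)}\le2\gamma(N+1)/\lambda+M^2(1-\lambda/3)^d$.*

*Proof.* The chosen split maximizes $\widehat\Delta$ and has $\widehat\Delta>16\varepsilon^2$. With Lemma A.1, this gives the first two inequalities. They imply $\sqrt{\Gamma(A)}\le\frac53\sqrt{\Delta_A}$, and SID gives the third.

The error is the sum of $V(A)+\mu(A)(\bar y_A-\nu_A)^2$ over the $N+1$ leaves. The second term is at most $\varepsilon^2$. A leaf of depth less than $d$ has $\sqrt{\Gamma(A)}\le5\varepsilon$, so $V(A)\le25\varepsilon^2/\lambda$. By (6), the nodes of depth $d$ have total $V$ at most $M^2(1-\lambda/3)^d$. ∎

**Lemma A.3.** *Let $\tau\in(0,1)$ and $K\ge1$. Suppose that, for every $v\ge K\gamma$, each family of disjoint nodes with $V\ge v$ has at most $K'v^{-\tau}$ members. Then $N\le C(\lambda,\tau,K,K')\,\gamma^{-\tau}$.*

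*Proof.* Put $v_i=K\gamma(1-\lambda/3)^{-i}$. By (6), the nodes with $V\in[v_i,v_{i+1})$ are pairwise disjoint. So the number $N_1$ of nodes with $V\ge K\gamma$ is at most $K'\sum_{i\ge0}v_i^{-\tau}$.

The other internal nodes lie in at most $2N_1+1$ subtrees whose roots have $V<K\gamma$. Every split removes at least $9\gamma/16$ from the total $V$. Each such subtree therefore has at most $2K$ internal nodes. ∎

The next lemma controls irrelevant features that are correlated with the relevant one.

**Lemma A.4.** *If $f^*(x)=g(x^{(1)})$ with $g$ monotone, then $\sqrt{\Gamma_j(A)}\le(1-\theta^{-2})\sqrt{\Gamma_1(A)}$ for all $j\neq1$ and all rectangles $A$.*

*Proof.* Condition on $X\in A$ and fix a split along $j$. Let $u$ be the fraction of the volume of $A$ that lies in $A_R$. Put $q=\mathbb P(A_R)$ and $\pi=\mathbb P(A_R\mid X^{(1)})$.

The density bounds give $\pi\ge u/\theta\ge q/\theta^2$, and likewise $1-\pi\ge(1-q)/\theta^2$. Hence $\pi-\theta^{-2}q$ takes values in $[0,1-\theta^{-2}]$ and has mean $(1-\theta^{-2})q$.

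Consider all functions of $X^{(1)}$ with this range and mean. Since $g$ is monotone, their covariance with $g(X^{(1)})$ is extremal at $(1-\theta^{-2})\mathbf 1_T$, where $T$ is the upper or lower tail of $X^{(1)}$ of probability $q$. Each tail is one side of a split along feature $1$. Since $\mathrm{Cov}(f^*,\mathbf 1_{A_R})=\mathrm{Cov}(f^*,\pi)$, the claim follows from (1). ∎

The last lemma bounds the sides of a cell from below. A related estimate for one feature appears in [14].

**Lemma A.5.** *Under Assumption 2.3, CART splits only along features in $S$. If $B$ is a child of a split along $j$, then its $j$-th side has length $\ell_j(B)\ge c\,\sigma(B)$. Here $c\in(0,1]$ depends only on the quantities listed in Theorem 2.4(b).*

*Proof.* By independence, splits outside $S$ have $\Delta=0$, so (6) excludes them.

Let $A$ be the parent of $B$, and put $\bar f(t)=\mathbb E(f^*(X)\mid X\in A,\,X^{(j)}=t)$. This function has a Lipschitz constant $\Lambda$ that does not depend on $A$. For a product density this is immediate. For a Lipschitz density, $\bar f$ is the ratio of the averages of $f^*p_{X_S}$ and $p_{X_S}$ over a cross-section, and the denominator is at least $\underline\theta$.

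Let $D=|\nu_{A_R}-\nu_{A_L}|>0$. By (1) and (6),
$$V(B)\le V(A)\le3\mu(B)D^2/\lambda. \tag{7}$$
The function $\bar f$ equals $\nu_A$ at some point, and it differs from $\nu_A$ by at least $D/2$ at another. So $|\bar f-\nu_A|\ge D/4$ on an interval of length $D/(4\Lambda)$. Comparing the mass of the corresponding slab of $A$ with $\mu(B)$ gives
$$V(A)\ge\frac{D^2}{16}\cdot\frac{\mu(B)\,D}{4\Lambda\theta\,\ell_j(B)} .$$
With (7), this yields $\ell_j(B)\ge\lambda D/(192\Lambda\theta)$. Finally, (7) also gives $D\ge\sqrt{\lambda/3}\,\sigma(B)$. ∎

### A.3 Completing the proof of Theorem 2.4

By Lemma A.2, it suffices to show that $N\le C\gamma^{\alpha-1}$.

**Case (a), $1/2<\lambda\le3/4$.** By Theorem 3.1, we may take $f^*=g(x^{(1)})$ with $g$ monotone. Suppose a node $A$ is split along some $j\neq1$. Then (6) and Lemma A.4 give $\sqrt{\Gamma(A)}\le2\theta^2\varepsilon$, so $V(A)<\theta^4\gamma$.

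Since $V$ decreases down the tree, every node with $V\ge\theta^4\gamma$ has the form $I\times[0,1]^{p-1}$. Let $o(A)$ be the oscillation of $g$ on the interior of $I$. For a disjoint family of such nodes, $\sum o(A)\le2$. As is usual in adaptive approximation [4], Hölder's inequality gives
$$\sum V(A)^{1/3}\le\sum\mu(A)^{1/3}o(A)^{2/3}\le2^{2/3}.$$
Lemma A.3 applies with $\tau=1/3$ and $K=\theta^4$.

**Case (a), $\lambda>3/4$.** By Theorem 3.1, $f^*$ is constant on each side $A_L^*,A_R^*$ of some split $s^*$ of the root $A$. Suppose CART splits the root by $\hat s$ into $A_L,A_R$. Applying the two splits in either order gives the same partition, so
$$\widehat\Delta(A,\hat s)+\widehat\Delta(A_L,s^*)+\widehat\Delta(A_R,s^*)=\widehat\Delta(A,s^*)+\widehat\Delta(A^*_L,\hat s)+\widehat\Delta(A^*_R,\hat s).$$
All rectangles involved lie in $\mathcal A'$, since $d\ge2$. The last two terms are each at most $\varepsilon^2$, and $\widehat\Delta(A,s^*)\le\widehat\Delta(A,\hat s)$. Each child $B\in\{A_L,A_R\}$ therefore has $\widehat\Delta(B,s^*)\le2\varepsilon^2$, and so
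$$V(B)=\Delta(B,s^*)\le(1+\sqrt2)^2\varepsilon^2<9\varepsilon^2 .$$
By (6), $B$ is a leaf. Hence $N\le1$.

**Case (b).** Let $s=|S|$. If $s=0$, then $N=0$. Otherwise fix $v\le1$, put $h=v^{1/(s+2)}$, and take a disjoint family of nodes with $V\ge v$. We count each node among its own ancestors.

If all ancestors of a member have $\sigma>h$, then its mass is at least $\underline\theta(ch)^s$ by Lemma A.5. There are at most $\underline\theta^{-1}(ch)^{-s}$ such members.

Every other member lies in its first ancestor with $\sigma\le h$. These ancestors are disjoint, so their total $V$ is at most $h^2$. Since $V$ is superadditive, they contain at most $h^2/v=h^{-s}$ members.

Lemma A.3 applies with $\tau=s/(s+2)$, and Proposition 3.2 gives $1-\tau\ge\psi(\lambda)$.

**Case (c).** Put $\tau=1-\phi(\lambda)$, so that $2^{1-\tau}(1-\lambda)^\tau=1$. By (6), an internal node has $\Delta_A\ge\lambda V(A)-4\varepsilon\sqrt{V(A)}$. Let $\eta_A=8\varepsilon/\sqrt{V(A)}$. Since $\lambda\le1/2$,
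$$V(A_L)^\tau+V(A_R)^\tau\le2^{1-\tau}\big[(1-\lambda)(1+\eta_A)V(A)\big]^\tau\le e^{\eta_A}V(A)^\tau .$$
Along a path of internal nodes, $V$ stays at least $9\varepsilon^2$ and shrinks by a factor $1-\lambda/3$ or smaller at each step. So the sum of the $\eta_A$ along the path is at most a constant $C_\lambda$.

Give each node $A$ the weight $V(A)^\tau\exp(-\sum_B\eta_B)$, where $B$ runs over its proper ancestors. The weights of two children sum to at most the weight of their parent. Hence $\sum V(A)^\tau\le e^{C_\lambda}$ over any disjoint family of nodes, and Lemma A.3 applies. ∎

### A.4 Proof of Lemma A.1

Put $t=(d'\log(2np)+\log(1/\delta))/n$. For $z_i=1$ or $z_i=y_i$, let
$$Z(z,A)=\frac1n\sum_i z_i\mathbf 1\{x_i\in A\}-\mathbb E\,z_1\mathbf 1\{x_1\in A\}.$$
In each coordinate, take $n+1$ grid points that divide the marginal mass equally. At most $(2np)^{2d'}$ rectangles of $\mathcal A'$, up to boundaries, have endpoints on this grid. Bernstein's inequality and a union bound show that, with probability at least $1-\delta$, all of them satisfy
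$$|Z(z,A)|\lesssim\sqrt{\mu(A)t}+t. \tag{8}$$
Any $A\in\mathcal A'$ lies between grid rectangles $B^-\subseteq B^+$, with $B^-$ possibly empty and $\mu(B^+\setminus B^-)\le2d'/n\lesssim t$. Then
$$|Z(z,A)-Z(z,B^-)|\le4d'/n+|Z(1,B^+)|+|Z(1,B^-)|,$$
so (8) extends to all of $\mathcal A'$.

We have $\mu(A)(\bar y_A-\nu_A)=Z(y,A)-\bar y_AZ(1,A)$. Treating $\mu(A)\le t$ and $\mu(A)>t$ separately, we get
$$\sqrt{\mu(A)}\,|\bar y_A-\nu_A|\lesssim\sqrt t,\qquad\big|\sqrt{\hat\mu(A)}-\sqrt{\mu(A)}\big|\lesssim\sqrt t .$$
For each child $B$ of $A$, the numbers $\sqrt{\hat\mu(B)}(\bar y_B-\bar y_A)$ and $\sqrt{\mu(B)}(\nu_B-\nu_A)$ therefore differ by $O(\sqrt t)$. They are the coordinates of two vectors in $\mathbb R^2$ with norms $\widehat\Delta^{1/2}$ and $\Delta^{1/2}$. The triangle inequality and (2) finish the proof. ∎

## Appendix B. Proofs in Section 3

SID is unchanged by multiplying the measure by a constant, by increasing affine changes of a coordinate, and by nonconstant affine changes of the values of $f^*$. We use this freely. Continuity of $V$, $\Delta$ and $\Gamma_j$ is provided by Lemma D.1.

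### B.1 Technical lemmas

**Lemma B.1.** *Suppose two splits of $A$ each have $\Delta\ge\lambda V(A)>0$. Choose the signs of their stumps $\xi_1,\xi_2$ so that both have positive covariance with $f^*$. Then $\mathbb E(\xi_1\xi_2\mid A)\ge2\lambda-1$.*

*Proof.* By (1) and Cauchy–Schwarz,
$$4\lambda\sigma^2(A)\le\mathrm{Cov}(f^*,\xi_1+\xi_2\mid A)^2\le\sigma^2(A)\big(2+2\mathbb E(\xi_1\xi_2\mid A)\big).\qquad∎$$

**Lemma B.2 (Slices).** *Let $J\subsetneq[p]$ be nonempty. For almost every $z\in[0,1]^{J^c}$, the function $f^*(\cdot,z)$ satisfies SID with coefficient $\lambda$ under the density proportional to $p_X(\cdot,z)$.*

*Proof.* Let $z$ be an interior Lebesgue point of the map $z\mapsto(f^*(\cdot,z),p_X(\cdot,z))$, with values in $L^1\times L^1$ (Lemma D.2). Apply SID to $A\times Q$, where $Q$ is a cube shrinking to $z$, and rescale $Q$ to the unit cube. The signal and density converge in $L^1$ to $f^*(\cdot,z)$ and $p_X(\cdot,z)$. By Lemma D.1, the inequality passes to the limit. In the limit, splits outside $J$ have $\Delta=0$. ∎

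**Lemma B.3.** *If $p=2$ and $\lambda>1/2$, then $f^*$ is almost everywhere a function of one coordinate.*

*Proof.* Suppose not. By Fubini's theorem and Lemma D.2, there is an interior point $z$ with the following properties.

1. The signal is not almost everywhere constant on either axis-parallel line through $z$.
2. The point $z_2$ is a Lebesgue point of $t\mapsto(f^*(\cdot,t),p_X(\cdot,t))$, and the same holds for $z_1$ with the coordinates exchanged.
3. The average of $|p_X-p_X(z)|$ over a rectangle containing $z$ tends to $0$ with its diameter.

For $r\in[0,1]^2$, put
$$Q(r)=\prod_{j=1}^2\big[(1-r_j)z_j,\ (1-r_j)z_j+r_j\big],\qquad v(r)=V(Q(r)).$$
The function $v$ is continuous, is nondecreasing in each argument, and vanishes when $r_1r_2=0$.

As $r_2\to0$, properties 1 and 2 and Lemma D.1 show that $\sigma^2(Q(1,r_2))$ has a positive limit and that $\Gamma_2/V\to0$ on $Q(1,r_2)$. So for small $r_2>0$ we have $v(1,r_2)>0$ and, by SID, $\Gamma_1>\Gamma_2$ on $Q(1,r_2)$. The symmetric statement holds on $Q(r_1,1)$.

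Fix a small $\eta>0$. The level set $\{v=\eta\}$ is compact. Its projection on the first axis is the interval $\{r_1:v(r_1,1)\ge\eta\}$, and its fibers are intervals. Hence it is connected. It contains points $(1,r_2)$ and $(r_1,1)$, where $r_1,r_2\to0$ as $\eta\to0$. It therefore contains a point $r(\eta)$ such that $\Gamma_1=\Gamma_2\ge\lambda\eta$ on $Q_\eta=Q(r(\eta))$.

Condition on $X\in Q_\eta$. Let $\xi_j$ be the stump of a best split along $j$. Let $B_j$ be the less likely side of that split, with probability $q_j\le1/2$. The density bounds give $\mathbb P(B_1\cap B_2)\le\theta^3q_1q_2$. With Lemma B.1,
$$0<2\lambda-1\le|\mathbb E\,\xi_1\xi_2|\le2\theta^3\sqrt{q_1q_2}. \tag{9}$$
So $q_1$ and $q_2$ are bounded below, and $|\xi_j|\le C$ uniformly in $\eta$. Let $\eta\to0$ along a sequence for which $r(\eta)\to r^*$. Then $v(r^*)=0$.

(Case 1) $r_1^*r_2^*=0$. The conditional law on $Q_\eta$ is then within $o(1)$ of a product law in total variation. This follows from property 3 if $r^*=0$, and from property 2 otherwise. So $\mathbb E\,\xi_1\xi_2\to0$, contradicting (9).

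(Case 2) $r_1^*r_2^*>0$. Then $f^*$ equals a constant $c$ almost everywhere on $Q(r^*)$, so $\pi=\mathbb P(f^*\ne c)\to0$. By Cauchy–Schwarz,
$$\sigma^2(Q_\eta)\ge(1-\pi)\,\mathbb E(f^*-c)^2,\qquad\mathrm{Cov}(f^*,\xi_1)^2\le C^2\pi\,\mathbb E(f^*-c)^2 .$$
Hence $\lambda\le C^2\pi/(1-\pi)\to0$, a contradiction. ∎

### B.2 Proof of Theorem 3.1(i)

**One feature.** Let $p\ge2$, and let $E_j$ be the set of points $x$ such that $f^*$ is not almost everywhere constant on the line through $x$ in direction $j$. Fix $j\ne k$. By Lemmas B.2 and B.3, on almost every $(j,k)$-plane the functions $\mathbf 1_{E_j}$ and $\mathbf 1_{E_k}$ are almost everywhere constant, and they are not both $1$.

Thus $\mathbf 1_{E_j}$ is unchanged by averaging over any one coordinate, so it is almost everywhere constant on the cube. Also, at most one $E_j$ has positive measure. Hence $f^*(x)=g(x^{(j)})$ almost everywhere for some $j$.

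By Lemma B.2, or directly if $p=1$, $g$ satisfies SID under some density on $[0,1]$ that is bounded away from $0$ and $\infty$. We reparametrize by its distribution function and assume from now on that the measure is Lebesgue measure.

**Monotonicity.** Let $F$ be a primitive of $g$. For $I=[a,b]$, let $G_I$ be the chord of $F$ over $I$ minus $F$. Write $\nu(a,b)$ for the mean of $g$ on $[a,b]$. For $a<t<b$, put $h_I(t)=(t-a)(b-t)/(b-a)$. Then
$$G_I(t)=h_I(t)\big(\nu(t,b)-\nu(a,t)\big),\qquad\Delta(I,t)=G_I(t)^2/h_I(t). \tag{10}$$

Call $I$ *flat* if $V(I)=0$. The nonflat intervals form a connected set, since each can be enlarged continuously to $[0,1]$. Let $\mathcal I_\pm$ be the set of nonflat intervals that have a split $t$ with $\Delta(I,t)\ge\lambda V(I)$ and $\pm G_I(t)>0$.

These two sets are relatively closed, and by SID they cover the nonflat intervals. They are disjoint by Lemma B.1, because an increasing stump and a decreasing stump are negatively correlated. So one of them is empty. Replacing $g$ by $-g$ if needed, we may assume that every nonflat interval lies in $\mathcal I_+$.

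Suppose $F$ is not convex. Then it exceeds one of its chords somewhere. The closure $I$ of a component of the set where it does so has $G_I<0$ throughout its interior. This interval is nonflat and not in $\mathcal I_+$, a contradiction. So $F$ is convex, and $g$ has a nondecreasing version. ∎

### B.3 Proof of Theorem 3.1(ii)

By Section B.2, we may assume that $g$ is bounded and nondecreasing and satisfies SID with $\lambda>3/4$ under Lebesgue measure.

A *best split* of a nonflat interval $I=[a,b]$ is a maximizer $t\in(a,b)$ of $\Delta(I,\cdot)$. Its *level* is $\frac12(\nu(a,t)+\nu(t,b))$. The stumps of two best splits $t_1\le t_2$ have correlation
$$\rho=\sqrt{\frac{(t_1-a)(b-t_2)}{(b-t_1)(t_2-a)}} .$$
We call $w=(1-\rho)/(1+\rho)$ the *width* of the pair. Let $w_*$ be the supremum of the widths over all intervals. Lemma B.1 gives $\rho\ge1/2$, so $w_*\le1/3$.

**Normal form.** By increasing affine changes of the variable and of the values, any nonflat interval can be brought to the form $I=[-1,1]$, $\int_Ig=0$, $\Gamma(I)=2$. By (10),
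$$G(t):=\int_t^1g\le\sqrt{1-t^2}, \tag{11}$$
with equality at the best splits. A best split $t=\sin\omega$ has level $y=\tan\omega$. Comparing one-sided derivatives in (11) at $t$ gives
$$g(t-)\le y\le g(t+). \tag{12}$$
Inequality (12) is unaffected by the normalization, so it holds for every best split of every nonflat interval.

**Balanced intervals.** Fix $y\in\mathbb R$. A nonflat interval is *low* if it has a best split of level at most $y$. It is *high* if it has one of level at least $y$. It is *balanced* if it is both.

We also call a flat interval balanced if $g=y$ on its interior. A single point $x_0$ is balanced if $g$ is continuous at $x_0$ and $g(x_0)=y$. Put
$$P(I)=\int_I|g-y|,\qquad R(I)=\int_I(g-y)^2 .$$

The proof uses four claims.

**Claim B.4.** *Every balanced interval satisfies $|I|\,R(I)\le P(I)^2/\big(\lambda(1-w_*^2)\big)$.*

*Proof.* Only nonflat intervals need an argument, and we may use the normal form. Then $y=\tan\omega$ with $\omega_1\le\omega\le\omega_2$, where $t_i=\sin\omega_i$ are best splits. For $i=1,2$,
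$$P(I)\ge\int_{t_i}^1(g-y)-\int_{-1}^{t_i}(g-y)=2G(t_i)+2yt_i=\frac{2\cos(\omega-\omega_i)}{\cos\omega}.$$
By SID,
$$R(I)=V(I)+2y^2\le\frac2\lambda+2\tan^2\omega\le\frac{2}{\lambda\cos^2\omega}.$$
We have $\rho=\tan(\frac\pi4+\frac{\omega_1}2)/\tan(\frac\pi4+\frac{\omega_2}2)$, so the width is
$$w=\frac{\sin\frac{\omega_2-\omega_1}2}{\cos\frac{\omega_1+\omega_2}2}\ge\sin\frac{\omega_2-\omega_1}2 .$$
The angle $\omega_i$ nearer to $\omega$ therefore satisfies $\cos^2(\omega-\omega_i)\ge1-w_*^2$. Combining the bounds on $P(I)$ and $R(I)$ gives the claim. ∎

**Claim B.5.** *(1) A continuous path of nonflat intervals that starts at a low interval and ends at a high one contains a balanced interval.*

*(2) If $J\subset I$ are balanced and $|J|<L<|I|$, then there is a balanced interval $K$ of length $L$ with $J\subset K\subset I$.*

*Proof.* (1) Along the path, a limit of best splits is a best split of the limiting interval. It is interior because $\Gamma>0$, so the levels converge too. The low and high intervals thus form two nonempty closed sets that cover the path. By connectedness, they intersect.

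(2) We first show that best splits move monotonically. This is the quadrangle inequality argument from one-dimensional quantization [13].

Let $K=[a,b]$ and $K'=[a',b']$ be nonflat, with $a\le a'$ and $b\le b'$. Let $t$ and $t'$ be best splits of $K$ and $K'$. Put $W_K(u)=V([a,u])+V([u,b])$. For almost every $u$,
$$\frac{d}{du}W_K(u)=(g(u)-\nu(a,u))^2-(\nu(u,b)-g(u))^2 .$$
Since $g$ is nondecreasing, this is at least $\frac d{du}W_{K'}(u)$ on $(a',b)$. If $t>t'$, it follows that
$$W_K(t)-W_K(t')\ge W_{K'}(t)-W_{K'}(t')\ge0,$$
so $t'$ is also a best split of $K$.

In every case, then, $t\wedge t'$ is a best split of $K$. Its level is at most the level of $t'$ in $K'$, because $\nu$ is nondecreasing in both arguments. So if $K'$ is low, then $K$ is low. Symmetrically, if $K$ is high, then $K'$ is high.

Now slide an interval $K$ of length $L$ through all positions with $J\subset K\subset I$. If one position is flat, then $g=y$ on its interior because it contains $J$, and we are done.

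Otherwise all positions are nonflat. The leftmost one shares either its left endpoint with $I$ or its right endpoint with $J$. It is low by comparison with $I$ or $J$, respectively. If $J$ is flat or a point, the comparison with $J$ is replaced by the fact that $g\le y$ on the interior of that position. Symmetrically, the rightmost position is high. Part (1) applies. ∎

The next claim is a one-dimensional Gehring-type estimate [6], proved with an explicit auxiliary function in the spirit of [5].

**Claim B.6.** *Let $c>1$ satisfy $c\ge1/(\lambda(1-w_*^2))$, and put $\chi=(9c-4)/2$. Let $J\subset I$ be balanced. For every positive $L\in[|J|,|I|]$, there is an interval $K$ of length $L$ with $J\subseteq K\subseteq I$ and*
$$P(K)^2\ge\frac23\Big(\frac L{|I|}\Big)^{\chi}P(I)^2 .$$

*Proof.* Repeated use of Claim B.5(2) gives nested balanced intervals $K_L$ for a dense set of lengths in $[|J|,|I|]$, including both endpoints. Extend the family to all lengths by continuity.

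The functions $P(L)=P(K_L)$ and $R(L)=R(K_L)$ are Lipschitz. Cauchy–Schwarz on the increments $K_{L'}\setminus K_L$ gives $R'\ge(P')^2$ almost everywhere. Cauchy–Schwarz on $K_L$, Claim B.4 and continuity give $P^2\le LR\le cP^2$.

Put $\beta=3c-2$ and $H=\beta P^2-LR$. Then
$$2(c-1)P^2\le H\le3(c-1)P^2. \tag{13}$$
Almost everywhere,
$$LH'\le2\beta P\cdot LP'-(LP')^2-LR\le\beta^2P^2-LR=H+3\beta(c-1)P^2\le\Big(1+\frac{3\beta}2\Big)H=\chi H .$$
So $L^{-\chi}H(L)$ is nonincreasing. Applying (13) at $L$ and at $|I|$ gives the claim. ∎

**Claim B.7.** *We have $w_*=0$.*

*Proof.* Suppose $w_*>0$. Take an interval with two best splits of width $w>0$, and rescale it to $I=[-1,1]$.

*Step 1: centering the pair.* We use a projective change of variable, analogous to Lévy's projective invariance of Brownian motion. For $|\kappa|<1$, let
$$\Phi(u)=\frac{u+\kappa}{1+\kappa u},\qquad\widetilde F(u)=\frac{F(\Phi(u))}{\sqrt{\Phi'(u)}}=\frac{(1+\kappa u)F(\Phi(u))}{\sqrt{1-\kappa^2}} .$$
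The map $F\mapsto\widetilde F$ is linear, preserves order, and sends affine functions to affine functions. So it preserves convexity and sends chords to chords. In particular, $\tilde g=\widetilde F'$ is bounded and nondecreasing.

We have $\Phi(u)-\Phi(u')=(u-u')\sqrt{\Phi'(u)\Phi'(u')}$. For every interval $K\subseteq I$, it follows that
$$\widetilde G_K(u)=\frac{G_{\Phi(K)}(\Phi(u))}{\sqrt{\Phi'(u)}},\qquad h_K(u)=\frac{h_{\Phi(K)}(\Phi(u))}{\Phi'(u)} .$$
By (10), $\widetilde\Delta(K,u)=\Delta(\Phi(K),\Phi(u))$. Step functions are dense in $L^2$, so $V(K)$ is the supremum of the sums of $\Delta$ over finite sequences of successive splits of $K$. Hence $\widetilde V(K)=V(\Phi(K))$.

Thus $\tilde g$ satisfies SID with the same $\lambda$. Widths are preserved, because $\rho^2$ is a cross-ratio. So Claims B.4 and B.6 hold for $\tilde g$ with the same $w_*$.

The map $\Phi$ is a translation in the variable $\operatorname{artanh}u$, so we can choose $\kappa$ to make the two best splits symmetric about $0$. They are then $\pm w$. We rename $\tilde g$ as $g$ and pass to the normal form.

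*Step 2: the function varies little between the two splits.* Put $J=[-w,w]$. If $J$ is flat, let $y$ be the value of $g$ on its interior. Otherwise, let $y$ be the level of a best split $t$ of $J$. In both cases $J$ is balanced.

Also $g((-w)+)\le y\le g(w-)$. By (12), $y$ lies between the levels of the best splits $\pm w$ of $I$, so $I$ is balanced too. Since $g\le y$ to the left of $J$ and $g\ge y$ to its right,
$$P(I)-P(J)=G(w)+G(-w)=2\sqrt{1-w^2}. \tag{14}$$

If $J$ is flat, then $P(J)=0$. Otherwise, (12) and (10) give
$$P(J)=w\big(\nu(t,w)-\nu(-w,t)\big)=\frac{2w^2\,G_J(t)}{w^2-t^2} .$$
Since $G(-w)=G(w)$, inequality (11) gives
$$G_J(t)=G(t)-G(w)\le\sqrt{1-t^2}-\sqrt{1-w^2}\le\frac{w^2-t^2}{2\sqrt{1-w^2}} .$$
In both cases $P(J)\le w^2/\sqrt{1-w^2}$. With (14), we get
$$\frac{P(J)}{P(I)}\le\frac{w^2}{2-w^2}. \tag{15}$$

*Step 3: the contradiction.* Put $u=w_*^2\in(0,1/9]$. Apply Claim B.6 with $L=|J|$ and $c=4/(3(1-u))$, so that $\chi=4+6u/(1-u)$. Together with (15), it gives $\frac23w^\chi\le w^4/(2-w^2)^2$. Letting $w\to w_*$, we obtain
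$$\frac23(2-u)^2\,u^{3u/(1-u)}\le1 .$$
Both factors that involve $u$ are decreasing on $(0,1/9]$. So the left side is at least
$$\frac23\Big(\frac{17}9\Big)^23^{-3/4}=\frac{578}{243}\cdot3^{-3/4}>\frac{2.37}{2.28}>1,$$
a contradiction. ∎

**Completing the proof of Theorem 3.1(ii).** Suppose the set $\{x:g(0+)<g(x)<g(1-)\}$ has positive measure. Since $g$ is monotone, this set contains a point $x_0$ where $g$ is differentiable. Take $y=g(x_0)$. The closure $J_0$ of $\{g=y\}$ is a compact subinterval of $(0,1)$, possibly a point.

Slide an interval slightly longer than $J_0$ through all positions that contain $J_0$. Every position is nonflat. The leftmost is low and the rightmost is high. By Claim B.5(1), there is a nonflat balanced interval $I\ni x_0$, and it has $P(I)>0$.

Since $w_*=0$ and $\lambda>3/4$, Claim B.6 applies with $J=\{x_0\}$ and some $c<4/3$. Then $\chi<4$. For every small $L$, we obtain an interval $K\ni x_0$ of length $L$ with $P(K)^2\ge c'L^\chi$, where $c'>0$ is fixed. But differentiability at $x_0$ gives $P(K)^2=O(L^4)$, a contradiction.

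So $g$ takes only the values $g(0+)$ and $g(1-)$ almost everywhere. Being monotone, it is a single step or a constant. ∎

### B.4 Proof of Proposition 3.2

Let $x$ be an interior Lebesgue point of $p_X$ at which $f^*$ is differentiable, with $k\ge1$ nonzero partial derivatives. Take the rectangle centered at $x$ with side $h/|\partial_jf^*(x)|$ in those $k$ directions and side $h$ in the others. Rescale it to the centered unit cube.

As $h\to0$, the function $(f^*-f^*(x))/h$ converges uniformly to a signed sum of $k$ coordinates. The density converges in $L^1$ to a constant. By Lemma D.1 and (5), $\Gamma/V\to3/(4k)$, so $\lambda\le3/(4k)$. The last statement follows from Rademacher's theorem. ∎

## Appendix C. Lower bound and comparison with [9]

### C.1 Proof of Proposition 2.5

The square root of the noise density has a derivative of squared $L^2$ norm $\pi^2/(4m^2)$. So the laws of the sample under two signals $f$ and $f'$ have squared Hellinger distance at most
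$$\frac{n\pi^2}{4m^2}\|f-f'\|^2_{L^2(\mu)} . \tag{16}$$
For $s=0$, apply Lemma D.3 with $k=1$ to two constant signals that differ by a small multiple of $n^{-1/2}$.

Let $s\ge1$ and $q=\lceil n^{1/(s+2)}\rceil$. Divide $[0,1]^s$ into $q^s$ equal cubes. Let $\zeta_i$ be the distance to the complement of the $i$-th cube, so that $\|\zeta_i\|_2^2=c_sq^{-s-2}\le1/n$. For $\omega\in\{0,1\}^{q^s}$ and $\eta\in(0,1)$, put
$$f_\omega(x)=\frac M{s+1}\Big(\sum_{j\le s}x^{(j)}+\eta\sum_i\omega_i\zeta_i(x)\Big).$$
The sum $\sum_i\omega_i\zeta_i$ is $1$-Lipschitz in each coordinate, so Assumptions 2.1 and 2.3 hold. By the Efron–Stein inequality, its variance on a rectangle is at most $\sum_{j\le s}\ell_j^2/12$.

Both $\sqrt V$ and $\sqrt\Gamma$ are seminorms in the signal, and $\Gamma\le V$. With (5), each $f_\omega$ therefore satisfies
$$\sqrt{\frac{\Gamma(A)}{V(A)}}\ge\frac{\sqrt{3/(4s)}-\eta}{1+\eta} .$$
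Choose $\eta$ so small that this is at least $\sqrt\lambda$, and that (16) is at most $1$ when $\omega$ changes in one entry.

Given an estimator $\tilde f$, let $\tilde\omega$ index the nearest $f_\omega$ in $L^2$. Then $\|\tilde f-f_\omega\|_2\ge\frac12\|f_{\tilde\omega}-f_\omega\|_2$. By Lemma D.3, the worst-case risk is at least a constant times $q^s\cdot q^{-s-2}=q^{-2}$. ∎

### C.2 Comparison of the rates

Theorem 2.3 of [9] uses Assumptions 2.1 and 2.2 and a depth chosen from $\lambda$. It bounds the error by
$$C_{\lambda,U}\,\frac{\log^2n\,\log(np)+\log n\,\log(1/\delta)}{n^{\phi(\lambda)}} .$$
The logarithmic factor in (4) is smaller in all three cases of Theorem 2.4.

For $0<\lambda<3/4$, strict convexity gives $-\log_2(1-\lambda)<8\lambda/3$. Hence
$$\phi(\lambda)<\frac{8\lambda}{8\lambda+3}\le\psi(\lambda).$$
For $3/4<\lambda<1$, we have $\phi(\lambda)<1=\psi(\lambda)$. As $\lambda\to0$, the ratio $\psi/\phi$ tends to $\frac83\log2\approx1.85$.

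| $\lambda$ | 0.1 | 0.3 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|---|
| $\phi(\lambda)$ | 0.132 | 0.340 | 0.424 | 0.569 | 0.699 |
| $\psi(\lambda)$ | 0.222 | 0.500 | 0.667 | 0.667 | 1 |
| Assumption 2.3 used | yes | yes | yes | no | no |

## Appendix D. Auxiliary results

**Lemma D.1.** *The quantities $V$, $\Delta$ and $\Gamma_j$ are continuous in the endpoints of the rectangle and in the split point. Suppose that uniformly bounded signals and uniformly bounded densities on a cube converge in $L^1$. Then these quantities converge uniformly over rectangles and splits.*

*Proof.* We have $V(A)=\int_Af^2\,d\mu-(\int_Af\,d\mu)^2/\mu(A)$. The map $(a,c)\mapsto a^2/c$, set to $0$ at the origin, is Lipschitz on the cone $|a|\le Mc$. Both statements hold for $\mu(A)$ and for the two integrals. They therefore hold for $V$, and hence for $\Delta$ and $\Gamma_j$. ∎

**Lemma D.2 (Differentiation of integrals).** *(1) Let $\Psi$ be a bounded measurable map from a cube to a separable Banach space. For almost every $z$, the average of $\|\Psi-\Psi(z)\|$ over cubes shrinking to $z$ tends to $0$.*

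*(2) For bounded measurable real-valued $\Psi$, the same holds for axis-parallel rectangles that contain $z$ and have diameter tending to $0$.*

Part (1) is Lebesgue's theorem, and part (2) is the strong differentiation theorem [7]. Each is applied to $\|\Psi-v\|$ for $v$ in a countable dense set.

**Lemma D.3 (Assouad; [12, Theorem 2.12]).** *Let $P_\omega$, $\omega\in\{0,1\}^k$, be probability measures. Suppose $\int(\sqrt{dP_\omega}-\sqrt{dP_{\omega'}})^2\le1$ whenever $\omega$ and $\omega'$ differ in one entry. Then every estimator of $\omega$ has worst-case expected Hamming error at least $\frac k2\big(1-\frac{\sqrt3}2\big)$.*

## References

[1] R. Blum, M. Hiabu, E. Mammen and J. T. Meyer. Consistency of random forest type algorithms under a probabilistic impurity decrease condition. arXiv:2309.01460.

[2] L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

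[3] C.-M. Chi, P. Vossler, Y. Fan and J. Lv. Asymptotic properties of high-dimensional random forests. *Annals of Statistics* 50, 2022.

[4] R. DeVore. Nonlinear approximation. *Acta Numerica* 7, 1998.

[5] M. Dindoš and T. Wall. The sharp $A_p$ constant for weights in a reverse-Hölder class. *Revista Matemática Iberoamericana* 25, 2009.

[6] F. W. Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Mathematica* 130, 1973.

[7] B. Jessen, J. Marcinkiewicz and A. Zygmund. Note on the differentiability of multiple integrals. *Fundamenta Mathematicae* 25, 1935.

[8] J. M. Klusowski and P. M. Tian. Large scale prediction with decision trees. *Journal of the American Statistical Association* 119, 2024.

[9] R. Mazumder and H. Wang. On the convergence of CART under sufficient impurity decrease condition. *Advances in Neural Information Processing Systems* 36, 2023. arXiv:2310.17114.

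[10] E. Scornet, G. Biau and J.-P. Vert. Consistency of random forests. *Annals of Statistics* 43, 2015.

[11] Y. S. Tan, J. M. Klusowski and K. Balasubramanian. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[13] X. Wu. Optimal quantization by matrix searching. *Journal of Algorithms* 12, 1991.

[14] Z. Xu, Y. Cai and Y. S. Tan. On stopping rules and spatial adaptation for CART. arXiv:2608.15649, 2026.
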